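\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{^{\sf T}}
\newcommand{\rk}{\operatorname{rk}}

\title{Quadratic termination for safeguarded gradient projection:\\ two steps in the plane, exponentially many on a box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With suitable stepsizes, the gradient method minimizes a strictly convex quadratic function of $n$ variables in $n$ iterations without exceeding the initial function value. We ask whether the gradient projection method $x_{k+1}=P_\Omega(x_k-\alpha_kg_k)$ keeps this property under the same safeguard, which standard monotone and nonmonotone line searches enforce. For $n=2$ it does, on every closed convex set. In contrast, we construct strictly convex box-constrained quadratic programs on which \emph{every} safeguarded sequence of nonnegative stepsizes needs $2^{\Omega(n)}$ iterations to reduce the optimality gap by ten percent. The same construction gives the superpolynomial bound $\ell^{\Omega(\log\ell)}$ in the binary length $\ell$ of the data. Both bounds hold even if the stepsizes are chosen with full knowledge of the problem and the Hessian has unit diagonal. We also show that $\Omega(\kappa^{2/3})$ safeguarded iterations can be necessary to reduce the gap by a factor of $40$, where $\kappa$ is the condition number, whereas $O(\sqrt\kappa)$ suffice without bounds. Only this last bound extends to damped steps, whose damping factors must stay away from zero.
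\end{abstract}

\noindent\textbf{Keywords.} gradient projection method, quadratic termination property, box-constrained optimization, nonmonotone line search, lower complexity bound

\noindent\textbf{AMS subject classifications.} 90C20, 90C25, 90C60

\section{Introduction}\label{intro}

Let $\Omega\subseteq\mathbb{R}^n$ be nonempty, closed and convex, and let $A$ be symmetric positive definite with condition number $\kappa$. For the problem
\begin{equation}\label{qp}
f^*=\min_{x\in\Omega}f(x),\qquad f(x)=\tfrac12x\tr Ax-b\tr x+f_0,
\end{equation}
the gradient projection method starts from $x_1\in\Omega$ and generates
\begin{equation}\label{gp}
x_{k+1}=P_\Omega(x_k-\alpha_kg_k).
\end{equation}
Here $g_k=\nabla f(x_k)$, $P_\Omega$ is the Euclidean projection and $\alpha_k\ge0$ is the stepsize. We are mainly interested in the case where $\Omega$ is a box, that is, a product of closed and possibly unbounded intervals.

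For $\Omega=\mathbb{R}^n$, finite termination on quadratics has become a principle for designing stepsizes. Yuan \cite{yuan} obtained it in dimension two with the help of exact line searches. Huang, Dai and Liu \cite{hdl} obtained it from Barzilai-Borwein (BB) stepsizes \cite{bb} alone. They carried their stepsize over to box-constrained problems with very good numerical results, and asked whether quadratic models of higher dimension lead to better gradient methods. Stepsizes with three dimensional termination are now available \cite{hdl3,xlsy}, and Fletcher's limited memory method \cite{lmsd} terminates in any dimension if its memory is large enough.

The usual reason for applying such stepsizes to box constraints is that the method eventually works on a single face, where the problem is unconstrained; see \cite{cm} and \cite[Section 5]{hdl}. This does not tell us how much stepsizes can achieve before the face is found. Moreover, projected BB iterations may cycle \cite{df}, so a line search is added. The Armijo rule along the projection arc \cite{bertsekas} and the nonmonotone rules in \cite{bmr,gll,zh} all guarantee
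\begin{equation}\label{safe}
f(x_k)-f^*\le\Gamma\,(f(x_1)-f^*)\quad\mbox{for all }k
\end{equation}
with $\Gamma=1$. We allow any fixed integer $\Gamma\ge1$ and call a run \emph{safeguarded} if \eqref{safe} holds. Nothing else is required of the stepsizes. They may depend on $A$, $b$, $\Omega$ and the solution, and rejected trial points are not counted.

In this paper, we show that two dimensional quadratic termination survives every convex constraint: two monotone steps \eqref{gp} suffice (Theorem \ref{thplane}). Our main result, Theorem \ref{thmain}, shows that this fails exponentially in higher dimensions. For all $m\ge2$ and $d\ge1$, there is a problem \eqref{qp} on a box with $4md+1$ variables on which no safeguarded run of \eqref{gp} removes ten percent of the initial gap in $2m^d$ iterations. Taking $m=3$ gives a bound exponential in $n$, with data of exponential length. Taking $m=2^d$ gives a bound superpolynomial in the length of the data. Thus no stepsize rule turns the safeguarded method \eqref{gp} into a polynomial algorithm, although convex quadratic programming is polynomially solvable \cite{ktk}. On the same problems, $n$ steps without the safeguard reduce the gap by a factor of $10^9$. It has been observed numerically that line searches can slow down projected BB methods \cite{df}. For the best possible stepsizes in \eqref{gp}, the loss can be exponential.

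We also consider the damped iteration
\begin{equation}\label{damped}
x_{k+1}=x_k+\lambda_k\bigl(P_\Omega(x_k-\alpha_kg_k)-x_k\bigr),\qquad 0<\lambda_k\le1,
\end{equation}
which underlies the method SPG2 of \cite{bmr} and the projected algorithm of \cite{hdl}. Theorem \ref{thmain} covers it only when all $\lambda_k=1$. For safeguarded runs with $\lambda_k$ bounded away from zero, we prove by a different construction that $\Omega(\kappa^{2/3})$ iterations can be necessary on a box (Theorem \ref{thkappa}). Hence such runs also lose the $O(\sqrt\kappa)$ complexity of Young's Chebyshev stepsizes \cite{young}.

The closest earlier results concern particular methods or stepsizes fixed in advance. Exponential examples for pivoting methods go back to Klee and Minty \cite{km}; see Murty \cite{murty} and Fathi \cite{fathi} for linear complementarity problems. Widely separated scales were used against interior point methods in \cite{abgj}. We borrow from these works the general idea of a recursive construction on many scales. Multiplying oscillations through piecewise linear layers is also familiar from \cite{telgarsky}. Bok and Altschuler \cite{ba} noted that projections can destroy the contraction of Chebyshev stepsizes, and they accelerated \eqref{gp} by silver stepsizes. For unconstrained smooth convex functions, lower bounds for predetermined stepsizes are given in \cite{mc,jh}, and the sharp one can be beaten by adaptive stepsizes \cite{div}. In our results, one quadratic program defeats all safeguarded stepsize sequences at once. We know of no earlier superpolynomial bound of this kind for strictly convex quadratics on a box.

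The rest of the paper proceeds as follows. Section \ref{secpos} treats the unconstrained and the two dimensional cases. Section \ref{secexp} presents a mechanism that multiplies the number of iterations and proves the main theorem. Section \ref{seckappa} gives the bound in the condition number, and Section \ref{secclu} discusses what remains open.

\section{Quadratic termination under the safeguard}\label{secpos}

\subsection{Unconstrained optimization}
We first record that the classical unconstrained results are compatible with \eqref{safe}.

\begin{proposition}\label{propunc}
Let $\Omega=\mathbb{R}^n$ and $\Gamma=1$. From any $x_1$, some safeguarded run reaches the solution in $n$ steps. For each $N$, some safeguarded run satisfies $f(x_{N+1})-f^*\le4e^{-4N/\sqrt\kappa}(f(x_1)-f^*)$.
\end{proposition}
\begin{proof}
Take the reciprocals of the eigenvalues of $A$ for the first claim, and the $N$ Chebyshev stepsizes \cite{young} for the second. In both cases $|\prod_k(1-\alpha_k\nu)|\le1$ for each eigenvalue $\nu$, and the final iterate has the stated accuracy. Apply the stepsizes in increasing order. For fixed $\nu$, the factors $|1-\alpha_k\nu|$ are at most one up to some index and exceed one afterwards. So all partial products are at most one, which gives $f(x_k)\le f(x_1)$.
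\end{proof}

\subsection{Two dimensional termination on any convex set}
In the plane, constraints cost no additional step. The next theorem is an existence result, and its stepsizes depend on the solution.

\begin{theorem}\label{thplane}
Let $n=2$. For every nonempty closed convex set $\Omega$ and every $x_1\in\Omega$, there are $\alpha_1,\alpha_2\ge0$ such that \eqref{gp} gives $f(x_1)\ge f(x_2)\ge f(x_3)=f^*$.
\end{theorem}
\begin{proof}
After a translation and a rotation, the solution is $0$ and $A=\mathrm{diag}\{\nu_1,\nu_2\}$. Write $g(x)=g_*+Ax$ for the gradient and use superscripts for components. By optimality, $P_\Omega(-sg_*)=0$ for all $s\ge0$. If $x$ lies on the $i$-th coordinate axis, then $x-g(x)/\nu_i=-g_*/\nu_i$, so one step leads from $x$ to $0$. After reflections, we may therefore assume that $x=x_1$ lies in the open positive quadrant.

Let $x(\alpha)=P_\Omega(x-\alpha g(x))$. Firm nonexpansiveness of $P_\Omega$ yields
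\[
\|x(\alpha)\|^2\le x(\alpha)\tr(I-\alpha A)x.
\]
Hence $x(\alpha)$ is outside the open quadrant for $\alpha=1/\min\{\nu_1,\nu_2\}$. Let $\bar\alpha$ be the first value at which the arc meets the boundary of the quadrant. If $x(\bar\alpha)=0$, we are done. Otherwise, exchanging the coordinates if necessary, $x(\bar\alpha)=(t,0)$ with $t>0$. Optimality of $0$ then gives $g_*^{(1)}\ge0$.

Consider $z=x(\alpha)$ with $0<\alpha\le\bar\alpha$ and $z^{(2)}<x^{(2)}$. Since $0,x\in\Omega$, the normal vector $\omega=x-\alpha g(x)-z$ satisfies
\begin{equation}\label{normal}
\omega\tr z\ge0,\qquad\omega\tr(x-z)\le0.
\end{equation}
We claim that $z^{(1)}\le x^{(1)}$. If not, then $\omega^{(1)}<0$ because $g^{(1)}(x)>0$. The first inequality in \eqref{normal} then forces $\omega^{(2)}>0$, which contradicts the second.

For $z=(t,0)$, the first inequality gives $\omega^{(1)}\ge0$, and then the second gives $\omega^{(2)}\le0$. Thus $g^{(2)}(x)>0$, and so $c:=\max\{0,-g_*^{(2)}/\nu_2\}<x^{(2)}$. By continuity we can choose $\alpha_1\in(0,\bar\alpha]$ such that $x_2=x(\alpha_1)$ has $x_2^{(2)}=c$. By the claim, $0<x_2^{(1)}\le x^{(1)}$. As $f$ is increasing in both coordinates on $[0,\infty)\times[c,\infty)$, we get $f(x_2)\le f(x_1)$.

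If $c=0$, then $x_2$ lies on an axis and one more step suffices. If $c>0$, then $g^{(2)}(x_2)=0$, and the positive stepsize
\[
\alpha_2=\frac{x_2^{(1)}+g_*^{(1)}/\nu_2}{g^{(1)}(x_2)}
\]
gives $x_2-\alpha_2g(x_2)=-g_*/\nu_2$. Hence $x_3=0$.
\end{proof}

\section{An exponential lower bound for box constraints}\label{secexp}

Our construction rests on the different effects of one step on variables of different speeds. A step long enough to move a slow variable sends a fast variable to its lower bound if its partial derivative is clearly positive. If the derivative is clearly negative, the step sends it to a remote upper bound, which the safeguard forbids. A fast variable that has been reset must therefore be lifted again by an additional step. We arrange that these additional steps repeatedly reset the next group of variables.

\subsection{A mechanism for multiplying iterations}
Fix integers $m\ge2$, $d\ge1$ and $\Gamma\ge1$, and put
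\begin{equation}\label{par}
K=2m,\quad N=2m^d,\quad B=64m^2\Gamma^2,\quad U_j=B^{4^j},\quad\rho=U_d^2,\quad\delta=4N/U_d.
\end{equation}
Since $K(K+1)\le6m^2$ and $U_d\ge B^{d+3}$, we have
\begin{equation}\label{delta}
8K(K+1)\delta\le1,\qquad\delta\le1/100.
\end{equation}
There are $n=4md+1$ variables, namely $z$, $u_{j,i}$ and $v_{j,i}$, where $1\le j\le d$ and $1\le i\le K$. We call $j$ the level. Define the affine functions
\[
p_0=1,\qquad p_j=\sum_{i=1}^K(-1)^{i-1}v_{j,i},\qquad t_{j,i}=8(K+1)p_{j-1}-8i.
\]
Each variable $w$ has a range, a residual $r_w$, a rank $\rk(w)$ and a weight $E_w$:
\begin{equation}\label{table}
\begin{array}{c|c|c|c|c}
w&\mbox{range}&r_w&\rk(w)&E_w\\ \hline
z&[0,1]&z-1&0&1\\
u_{j,i}&[0,U_j]&u_{j,i}-t_{j,i}&j(K+1)-i&BU_j^{-2}\\
v_{j,i}&[0,1]&v_{j,i}-u_{j,i}+3&j(K+1)&U_j^{-3}
\end{array}
\end{equation}
On these ranges $|p_j|\le m$, and consequently
\begin{equation}\label{size}
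|t_{j,i}|\le40m^2,\qquad|r_{u_{j,i}}|\le2U_j,\qquad|r_{v_{j,i}}|\le2U_j.
\end{equation}

We write $w(k)$, $r_w(k)$, $p_j(k)$ and $t_{j,i}(k)$ for values at iteration $k$, and $\Pi_w$ for the projection onto the range of $w$. In this subsection we consider any sequence with $w(1)=0$ for all $w$ and
\begin{equation}\label{rec}
w(k+1)=\Pi_w\Bigl(w(k)-\alpha_k\rho^{2\rk(w)}\bigl(r_w(k)+\eta_{w,k}\bigr)+e_{w,k}\Bigr),\qquad1\le k\le N,
\end{equation}
where $\alpha_k\ge0$, $|\eta_{w,k}|\le1/2$ and $|e_{w,k}|\le1/U_d$. We assume that
\begin{equation}\label{noexp}
u_{j,i}(k)<U_j\quad\mbox{for all $j,i$ and all $k\le N+1$}.
\end{equation}
Step $k$ is called \emph{$s$-long} if $\alpha_k\rho^{2s}\ge\rho$. An $s$-long step is also $s'$-long for every $s'\ge s$.

\begin{lemma}\label{lemstep}
Under \eqref{rec} and \eqref{noexp}, the following statements hold for $k\le N$.
\begin{itemize}
\item[(i)] If step $k$ is not $(\rk(w)+1)$-long, then $|w(k+1)-w(k)|\le\delta/N$.
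\item[(ii)] Let step $k$ be $\rk(w)$-long. If $r_w(k)\ge1$, then $w(k+1)=0$. If $r_w(k)\le-1$, then $w(k+1)$ is the upper end of the range of $w$.
\item[(iii)] If step $k$ is $\rk(u_{j,i})$-long, then $u_{j,i}(k)>t_{j,i}(k)-1$.
\end{itemize}
\end{lemma}
\begin{proof}
In (i) we have $\alpha_k\rho^{2\rk(w)}<1/\rho$. By \eqref{size}, the change is at most $3U_d/\rho+1/U_d=\delta/N$. In (ii), the displacement before projection has the sign of $-r_w(k)$ and modulus at least $\rho/2-1>U_d$. Statement (iii) follows from (ii) and \eqref{noexp}.
\end{proof}

An integer interval $[a,b]\subseteq[1,N]$ is called a \emph{window of level $j$} if
\[
u_{j,i}(a)=0\quad\mbox{and}\quad u_{j,i}(b)>1\qquad\mbox{for }i=1,\ldots,K.
\]
The key fact is that the $K$ variables must rise one after another in a window, whatever the stepsizes are and however $p_{j-1}$ varies.

\begin{lemma}\label{lemwin}
Assume \eqref{rec} and \eqref{noexp}. If $[a,b]$ is a window of level $j$, then there are indices $a\le k_1<\cdots<k_K<b$ such that $p_j(k_i+1)=0$ for odd $i$ and $p_j(k_i+1)=1$ for even $i$.
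\end{lemma}
\begin{proof}
Say that step $k$ \emph{lifts} $u_{j,i}$ if it is $(\rk(u_{j,i})+1)$-long and $r_{u_{j,i}}(k)<1/2$. Any other step increases $u_{j,i}$ by at most $\delta/N$. This follows from Lemma \ref{lemstep}(i) if the first condition fails, and directly from \eqref{rec} if the second fails. Since $u_{j,i}(b)>1>\delta$, some step in $[a,b)$ lifts $u_{j,i}$. Let $k_i$ be the first one. Then
\begin{equation}\label{low}
u_{j,i}(k)\le\delta\qquad\mbox{for }a\le k\le k_i.
\end{equation}

As $u_{j,i}\ge0$, the definition of a lift gives $t_{j,i}(k_i)>-1/2$. For $l<i$ it follows that $t_{j,l}(k_i)\ge t_{j,i}(k_i)+8>7$. Moreover, step $k_i$ is $\rk(u_{j,l})$-long. Lemma \ref{lemstep}(iii) yields
\begin{equation}\label{high}
u_{j,l}(k_i)>6\qquad\mbox{for }l<i.
\end{equation}
Comparing \eqref{high} with \eqref{low}, we obtain $k_l<k_i$ whenever $l<i$.

By \eqref{low} we now have $u_{j,l}(k_i)\le\delta$ for $l\ge i$. So the residual of $v_{j,l}$ at iteration $k_i$ is at least $2$ for $l\ge i$, and by \eqref{high} it is below $-2$ for $l<i$. Step $k_i$ is $\rk(v_{j,l})$-long for every $l$. Hence Lemma \ref{lemstep}(ii) gives $v_{j,l}(k_i+1)=1$ for $l<i$ and $v_{j,l}(k_i+1)=0$ for $l\ge i$. Therefore $p_j(k_i+1)=\sum_{l<i}(-1)^{l-1}$, as claimed.
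\end{proof}

Each oscillation of $p_j$ produces a window of the next level. This leads to the following count.

\begin{theorem}\label{thcount}
Under \eqref{rec} and \eqref{noexp}, we have $z(k)\le\delta$ for all $k\le N+1$.
\end{theorem}
\begin{proof}
By Lemma \ref{lemstep}(i), it suffices to show that none of the first $N$ steps is $1$-long. Suppose that step $T\le N$ is $1$-long. We prove by induction on $j$ that $[1,T]$ contains $m^{j-1}$ pairwise disjoint windows of level $j$.

Since $p_0=1$, we have $t_{1,i}\ge8$, and Lemma \ref{lemstep}(iii) gives $u_{1,i}(T)>7$. Thus $[1,T]$ is a window of level one.

Assume the assertion for some $j<d$. Apply Lemma \ref{lemwin} to each window and recall that $K=2m$ is even. We obtain indices
\[
\tau_1<\tau_2<\cdots<\tau_{2m^j}\le T
\]
with $p_j(\tau_q)=0$ for odd $q$ and $p_j(\tau_q)=1$ for even $q$. Let $s=j(K+1)+1$, the smallest rank in level $j+1$. Let $\sigma_q$ be the first $s$-long step with $\sigma_q\ge\tau_q$. It exists and $\sigma_q\le T$, because step $T$ is $s$-long. The variables $v_{j,i}$ have rank $s-1$. So Lemma \ref{lemstep}(i) and \eqref{delta} give
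\begin{equation}\label{drift}
|p_j(k)-p_j(\tau_q)|\le K\delta\le\frac1{8(K+1)}\qquad\mbox{for }\tau_q\le k\le\sigma_q.
\end{equation}
In particular, $\sigma_q<\tau_{q+1}\le\sigma_{q+1}$ for $q<2m^j$.

If $q$ is odd, \eqref{drift} implies $t_{j+1,i}(\sigma_q)\le1-8i\le-7$. By Lemma \ref{lemstep}(ii), $u_{j+1,i}(\sigma_q+1)=0$ for all $i$. If $q$ is even, \eqref{drift} implies $t_{j+1,i}(\sigma_q)\ge8(K+1-i)-1\ge7$. By Lemma \ref{lemstep}(iii), $u_{j+1,i}(\sigma_q)>6$ for all $i$. Hence the intervals $[\sigma_q+1,\sigma_{q+1}]$ with odd $q$ are $m^j$ pairwise disjoint windows of level $j+1$. This completes the induction.

By Lemma \ref{lemwin}, each of the $m^{d-1}$ windows of level $d$ contains at least $K$ indices smaller than $T$. Thus $T-1\ge Km^{d-1}=N$, which contradicts $T\le N$.
\end{proof}

\subsection{A quadratic program that realizes the mechanism}
Let $y$ be the vector of the variables in \eqref{table} and define
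\begin{equation}\label{hard}
F(y)=\frac12\sum_wE_wr_w^2,\qquad f(x)=F(Sx),\qquad S=\mathrm{diag}\{S_w\},\quad S_w=\frac{\rho^{\rk(w)}}{\sqrt{E_w}}.
\end{equation}
Let $\Omega$ be the bounded box of all $x$ such that every component of $Sx$ lies in its range.

\begin{theorem}\label{thmain}
For all integers $m\ge2$, $d\ge1$ and $\Gamma\ge1$, the function $f$ in \eqref{hard} is a strictly convex quadratic in $4md+1$ variables. Its coefficients and the bounds of $\Omega$ are rational numbers with $O(md\,4^d\log(m\Gamma))$ bits each. Every run of \eqref{gp} from $x_1=0$ with nonnegative stepsizes that obeys \eqref{safe} satisfies
\begin{equation}\label{main}
f(x_k)-f^*>\tfrac9{10}\,(f(x_1)-f^*)\qquad\mbox{for all }k\le2m^d+1.
\end{equation}
\end{theorem}
\begin{proof}
When the variables are ordered by rank, the affine map $y\mapsto(r_w)$ has a unit lower triangular matrix. Hence $f$ is strictly convex and
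\begin{equation}\label{det}
\det A=\prod_wE_wS_w^2\ge1.
\end{equation}
As $B$ is a perfect square, each $S_w$ is an integer, and $S_w\le\rho^{d(K+1)+1}$. The weights have the common denominator $U_d^3$. This proves the assertion on the data.

We shall use the following estimate. If $|r_w|\le2B$ for all $w\ne z$, then
\begin{equation}\label{small}
\frac12\sum_{w\ne z}E_wr_w^2\le8mB^3\sum_{j=1}^dU_j^{-2}\le16mB^{-5}\le B^{-4}.
\end{equation}
It applies whenever all $u_{j,i}$ and $v_{j,i}$ vanish. Taking $z=1$ and $z=0$, we get
\begin{equation}\label{values}
0\le f^*\le B^{-4},\qquad\tfrac12\le f(0)\le\tfrac12+B^{-4}.
\end{equation}
Therefore \eqref{safe} implies $f(x_k)\le\Gamma f(0)\le\Gamma$. On the other hand, at a feasible point with $u_{j,i}=U_j$ we have $r_{u_{j,i}}\ge U_j/2$, and so
\begin{equation}\label{wall}
F\ge B/8>\Gamma+1.
\end{equation}
Thus the sequence $y=Sx_k$ satisfies \eqref{noexp}.

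The projection onto a box acts componentwise. In terms of $y$, the iteration \eqref{gp} therefore reads
\[
w(k+1)=\Pi_w\Bigl(w(k)-\alpha_kS_w^2\,\frac{\partial F}{\partial w}(Sx_k)\Bigr).
\]
Write $\partial F/\partial w=E_w(r_w+\eta_w)$. Since $E_wS_w^2=\rho^{2\rk(w)}$, this is \eqref{rec} with $e_{w,k}=0$. It remains to bound $\eta_w$. We have $\eta_z=0$ and $\eta_{v_{d,i}}=0$. For the other variables, \eqref{size} and $U_{j+1}=U_j^4$ give, on the whole box,
\begin{align*}
|\eta_{u_{j,i}}|&=\frac{U_j^{-3}}{BU_j^{-2}}\,|r_{v_{j,i}}|\le\frac2B,\\
|\eta_{v_{j,i}}|&=8(K+1)\frac{BU_{j+1}^{-2}}{U_j^{-3}}\Bigl|\sum_{l=1}^Kr_{u_{j+1,l}}\Bigr|\le\frac{96m^2B}{U_j}\le\frac2{B^2}\qquad(j<d).
\end{align*}
In particular, $|\eta_w|\le1/4$ for all $w$.

Theorem \ref{thcount} now yields $z(k)\le1/100$, and hence $f(x_k)\ge0.49$, for all $k\le N+1$. Together with \eqref{values}, this proves \eqref{main}.
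\end{proof}

\begin{corollary}\label{cor}
Fix $\Gamma$. Consider the number of iterations that every safeguarded run of \eqref{gp} from $x_1=0$ needs in order to reduce the gap by ten percent.
\begin{itemize}
\item[(i)] For every $n\ge13$, it exceeds $2\cdot3^{\lfloor(n-1)/12\rfloor}$ on some problem \eqref{qp} on a box in $\mathbb{R}^n$.
\item[(ii)] It exceeds $\ell^{(\log_2\ell)/36}$ on infinitely many such problems with rational data, where $\ell\to\infty$ is the total binary length of the data. On these problems it also exceeds every fixed polynomial in $n$ and $\log\kappa$, once $n$ is large.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), take $m=3$ and $d=\lfloor(n-1)/12\rfloor$, and add uncoupled variables whose optimal value is zero.

For (ii), take $m=2^d$, so that $N=2^{d^2+1}$ and $n=2^{d+2}d+1$. Each number has $O(8^dd^2)$ bits. Hence $\ell=O(32^dd^4)\le2^{6d}$ for large $d$, and $N\ge\ell^{(\log_2\ell)/36}$. By \eqref{det}, $\kappa\le\|A\|^n$, so $\log\kappa=O(n^4)$, while $N=n^{\Omega(\log n)}$.
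\end{proof}

\begin{remark}
The first claim of Proposition \ref{propunc} holds for data of any size. Corollary \ref{cor}(i) is thus its direct counterpart for boxes. It applies to every stepsize obtained from a quadratic model, whatever the dimension of the model, as long as the step \eqref{gp} is safeguarded.
\end{remark}

\subsection{The roles of scaling and of the safeguard}
The problem \eqref{hard} is badly scaled. The next theorem shows that scaling by the diagonal of the Hessian is no general remedy.

\begin{theorem}\label{thdiag}
For all $m,d,\Gamma$ as in Theorem \ref{thmain}, there is a problem \eqref{qp} on an unbounded box in $8md+2$ variables whose Hessian has unit diagonal and for which \eqref{main} holds for every safeguarded run of \eqref{gp} from the origin. The bound on the length of the data is of the same order as in Theorem \ref{thmain}.
\end{theorem}
\begin{proof}
Let $f$, $A$ and $\Omega$ be as in \eqref{hard}. For a large integer $L$, put $\beta_w=L-A_{ww}/4>0$ and
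\[
\tilde f(x,x')=f\Bigl(\frac{x+x'}2\Bigr)+\frac12\sum_w\beta_w(x_w-x'_w)^2,\qquad(x,x')\in\Omega\times\mathbb{R}^n.
\]
This function is nonnegative and strictly convex, and all diagonal entries of its Hessian equal $L$. Division by $L$ only rescales the stepsizes, so we may work with $\tilde f$.

For a run $(x_k,x_k')$, let $c_k=(x_k+x_k')/2$ and $D_k=x_k-x_k'$. Add the optimality condition of the projection that defines $x_{k+1}$ to the update equation of $x'_{k+1}$. The terms with $\beta_w$ cancel, and $2(c_k-c_{k+1})-\alpha_k\nabla f(c_k)$ lies in the normal cone of $\Omega$ at $x_{k+1}$. Since $c_k=x_k-D_k/2$, this means that
\begin{equation}\label{pert}
x_{k+1}=P_\Omega\Bigl(x_k-\frac{\alpha_k}2\nabla f\bigl(x_k-\tfrac12D_k\bigr)+\frac{D_{k+1}-D_k}2\Bigr).
\end{equation}

The safeguard gives $\tilde f(x_k,x_k')\le\Gamma$. Hence $f(c_k)\le\Gamma$ and $\|D_k\|^2\le2\Gamma/\min_w\beta_w$. Choose $L$ so large that this last bound implies, for all $w$ and $k$,
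\[
\frac{|(AD_k)_w|}{2S_wE_w}\le\frac14,\qquad S_w\|D_k\|\le\frac1{U_d},\qquad|f(c_k)-f(x_k)|\le\frac1{100}.
\]
The quantities $\|A\|$, $S_w$, $1/E_w$ and $\max_\Omega\|\nabla f\|$ are all at most $2^{O(md4^d\log B)}$. So an integer $L$ of this size suffices.

By the first two inequalities, \eqref{pert} has the form \eqref{rec} for $y=Sx_k$, with the stepsizes $\alpha_k/2$. The third inequality and \eqref{wall} give \eqref{noexp}. Theorem \ref{thcount} yields $\tilde f(x_k,x_k')\ge f(c_k)\ge0.48$ for $k\le N+1$. As $\tilde f(x,x)=f(x)$, the bounds \eqref{values} also hold for $\tilde f$, and the claim follows.
\end{proof}

The safeguard, on the other hand, is essential for the problem \eqref{hard}.

\begin{proposition}\label{propfree}
For the problem \eqref{hard}, some run of \eqref{gp} from $x_1=0$, not subject to \eqref{safe}, reduces the gap by a factor of $10^9$ in at most $n$ steps.
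\end{proposition}
\begin{proof}
Use the stepsizes $\rho^{-2s}$ for $s=0,1,\ldots,d(K+1)$, in this order. There are at most $n$ of them. The first step sets $z=1$, and $z$ does not move afterwards. The step with $s=\rk(u_{j,i})$ sets $u_{j,i}$ to the projection of $t_{j,i}-\eta_{u_{j,i}}$, which is at most $40m^2+1/4$. All later steps together change $u_{j,i}$ by at most $6U_d\rho^{-2}<1/2$. At the end, $|r_w|\le2B$ for all $w\ne z$, and \eqref{small} gives $f\le B^{-4}$. By \eqref{values} and $B\ge256$, the relative gap is at most $3B^{-4}<10^{-9}$.
\end{proof}

\section{A lower bound in the condition number}\label{seckappa}

The problems of Section \ref{secexp} have very large condition numbers. We now show that bounds also obstruct the second claim of Proposition \ref{propunc}. Here damped steps are allowed.

\begin{theorem}\label{thkappa}
Fix $\Gamma$ and $\lambda_0\in(0,1]$. For every sufficiently large $\kappa$, there are a problem \eqref{qp} on an unbounded box, with $3\lceil\kappa^{2/3}\rceil$ variables and condition number at most $\kappa$, and a starting point with the following property. Every safeguarded run of \eqref{damped} with $\alpha_k\ge0$ and $\lambda_k\in[\lambda_0,1]$ satisfies
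\[
f(x_k)-f^*\ge\tfrac1{40}\,(f(x_1)-f^*)\qquad\mbox{for all }k\le\frac{\lambda_0\,\kappa^{2/3}}{72\,\Gamma}.
\]
\end{theorem}
\begin{proof}
Let $\mu=1/\kappa$, $M=\lceil\kappa^{2/3}\rceil$ and $\omega(\nu)=(1+\mu-2\nu)/(1-\mu)$. Denote the Chebyshev polynomials by $T_l$, and let $\nu_1,\ldots,\nu_M\in(\mu,1)$ be the zeros of $T_M(\omega(\nu))$. Consider
\[
f=\sum_{j=1}^M\Bigl[\frac18(a_j-c_j)^2+\frac\mu2(a_j^2+c_j^2)\Bigr]+\frac12\sum_{j=1}^M\nu_jw_j^2,\qquad a_j\ge\frac jM,
\]
where $c_j$ and $w_j$ are free. All eigenvalues lie in $[\mu,1]$. We start from $a_j=c_j=1$ and $w_j=\sqrt{\mu/\nu_j}$. Then $f(x_1)=\frac32M\mu$, and since $f\ge0$, the safeguard gives
\begin{equation}\label{cap}
f(x_k)\le\tfrac32\Gamma M\mu.
\end{equation}

Put $h_k=\lambda_k\alpha_k$, $\pi_1=\xi_1=1$ and
\[
\pi_{k+1}=(1-h_k\mu)\pi_k,\qquad\xi_{k+1}=\min\{\xi_k,(1-\alpha_k\mu)\pi_k\}.
\]
By induction, $\pi_k\ge\xi_k$, and $a_j=c_j=\pi_k$ at iteration $k$ whenever $j/M\le\xi_k$. Indeed, the projection has not yet acted on these pairs. The $j$-th bracket has minimum at most $\mu(j/M)^2$. So, as long as $\xi_k\ge1/2$, the pairs with $j\le M/4$ give
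\[
f(x_k)-f^*\ge\lfloor M/4\rfloor\,\mu\bigl(\tfrac14-\tfrac1{16}\bigr)\ge\tfrac3{80}M\mu\ge\tfrac1{40}(f(x_1)-f^*).
\]
Let $J$ be the first index with $\xi_{J+1}<1/2$. It suffices to show that $J\ge\lambda_0\kappa^{2/3}/(72\Gamma)$. We may assume that $J$ exists and $J<M$.

We first bound the progress of one step. For $k\le J$, let $\Delta_k=\xi_k-\xi_{k+1}$ and $\Delta=\min\{\Delta_k,1/2\}$. If $M\Delta\ge4$, at least $M\Delta/4$ indices $j$ satisfy $\xi_k-\Delta/2<j/M\le\xi_k$. For each of them, step $k$ produces
\[
a_j-c_j=\lambda_k(j/M-\xi_{k+1})\ge\lambda_0\Delta/2.
\]
Then $f(x_{k+1})\ge M\lambda_0^2\Delta^3/128$, and \eqref{cap} yields $\Delta\le C\mu^{1/3}$ with $C=6\Gamma/\lambda_0$. The same bound holds if $M\Delta<4$. For large $\kappa$ it is smaller than $1/2$, so $\Delta_k=\Delta$. Moreover, $\xi_k\le\pi_k\le1$ gives $\Delta_k\le\alpha_k\mu\le Ch_k\mu$. Let $\theta=\mu^{2/3}$. Since $\sum_{k\le J}\Delta_k>1/2$, the two bounds imply
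\begin{equation}\label{many}
\sum_{k=1}^J\min\{1,h_k\theta\}\ge\frac{\kappa^{1/3}}{2C}.
\end{equation}

Next we bound this sum from above by means of the variables $w_j$. The first $J$ steps multiply $w_j$ by $Q(\nu_j)$, where
\[
Q(\nu)=\prod_{k=1}^J(1-h_k\nu)=\sum_{l=0}^J\gamma_lT_l(\omega(\nu)).
\]
As $J<M$, the discrete orthogonality of the Chebyshev polynomials and \eqref{cap} give
\[
\gamma_0^2+\frac12\sum_{l=1}^J\gamma_l^2=\frac1M\sum_{j=1}^MQ(\nu_j)^2\le3\Gamma.
\]
Furthermore, $1\le\omega(-\theta)\le1+8\theta\le\cosh(4\sqrt\theta)$. It follows that
\[
\prod_{k=1}^J(1+h_k\theta)=Q(-\theta)\le M\sqrt{6\Gamma}\,e^{4J\sqrt\theta}.
\]
Using $1+t\ge2^{\min\{1,t\}}$ for $t\ge0$ and \eqref{many}, we obtain for large $\kappa$ that
\[
4J\kappa^{-1/3}\ge\frac{\ln2}{2C}\,\kappa^{1/3}-\ln\bigl(M\sqrt{6\Gamma}\bigr)\ge\frac{\kappa^{1/3}}{3C}.
\]
Hence $J\ge\kappa^{2/3}/(12C)=\lambda_0\kappa^{2/3}/(72\Gamma)$, which completes the proof.
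\end{proof}

\begin{remark}
Projected methods with momentum reach any fixed relative accuracy for \eqref{qp} in $O(\sqrt\kappa)$ iterations \cite{nesterov}. By Proposition \ref{propunc}, safeguarded stepsizes match this order without constraints. Under the assumptions of Theorem \ref{thkappa}, they fall behind by a factor of order at least $\kappa^{1/6}$ on a box.
\end{remark}

\section{Conclusion and discussion}\label{secclu}

We have studied how much of quadratic termination is left when a projection and a line search are added to the gradient method. In dimension two, nothing is lost on any closed convex set. On boxes of dimension $n$, the safeguarded method \eqref{gp} can need exponentially many iterations in $n$, and superpolynomially many in the length of the data, for every choice of nonnegative stepsizes. For this method, the question on higher dimensional models raised in \cite{hdl} thus has a limit that is absent in the unconstrained case. Even the exact $n$ dimensional model gives neither a polynomial termination bound nor the Chebyshev complexity. These are worst case statements, and they do not conflict with the good practical behavior reported in \cite{hdl}.

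Several questions are not settled here. The proof of Theorem \ref{thmain} uses both the safeguard and the fact that a full projection step puts a variable exactly on its bound. We do not know whether a superpolynomial bound holds without \eqref{safe}, or for the damped iteration \eqref{damped} with freely chosen $\lambda_k$. A polynomial upper bound for the latter would separate the two standard forms of line search. It is also open whether $\ell^{\Omega(\log\ell)}$ can be raised to $2^{\ell^{\Omega(1)}}$, and whether the exponent $2/3$ in Theorem \ref{thkappa} is sharp.

\end{document}
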